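\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\balpha}{\bm{\alpha}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmax}{arg\,max}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{A Leave-One-Out Proof of the Generalization Bound\\ for Discriminative Similarity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
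Discriminative similarity is a pairwise similarity for clustering and
semi-supervised learning, obtained by \citet{Yang17} from a generalization
bound for a multi-class kernel classifier. The known routes to this bound use
symmetrization, a contraction inequality for Rademacher averages, and a device
for the maximum over classes. In this paper we give a short proof that needs
none of the three. The margin in the bound is a single inner product, and the
weight vector that overfits most cannot lose margin at a point when that point
joins the sample. For a sample of Poisson size, these two facts reduce the
uniform estimate to the Cauchy--Schwarz inequality. The only result we quote is
McDiarmid's inequality, used once. The bound holds for every margin parameter,
uniformly in the kernel weights, and for $c$ classes its leading coefficient
drops from $8c(2c-1)$ to $\frac32\sqrt c$. The proof also covers nonnegative
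similarity functions that are not positive semi-definite.
\end{abstract}

\section{Introduction}

Spectral clustering \citep{Ng01} and label propagation \citep{Zhu03} take a
similarity matrix as input and leave its choice to the user. \citet{Yang17}
derive this matrix from a classification problem. They attach a weighted kernel
classifier to each candidate labeling of the data and score the labeling by a
bound on the error of that classifier. Their main result, Theorem~1, provides
the bound and expresses its empirical term through similarities between points
of different classes.

Their proof starts from the margin theorem of \citet{KP02}, which rests on
bounded differences, symmetrization and the contraction principle
\citep{LT91}. It then splits the margin class by label, bounds the Rademacher
complexity of a maximum of hypotheses, applies bounded differences again, and
estimates the complexity of a Hilbert ball. Shorter routes are available in the
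multi-class literature. A better treatment of the maximum gives bounds linear
in the number $c$ of classes \citep{KMS14,MR15,MRT18}. Gaussian comparison
\citep{Lei15} and vector contraction \citep{Maurer16} give the order $\sqrt c$.
The last of these is the most direct route we know. It consists of bounded
differences, symmetrization, the Hilbert ball estimate and the vector
contraction inequality, whose proof combines Khintchine's inequality with the
induction over sample points of \citet{MZ03}. Symmetrization and contraction
are the standard tools even for two classes \citep{BM02,BSS26}.

We replace everything except one use of bounded differences by two
observations. First, the theorem subtracts the \emph{sum} of the competing
scores from the correct score. This margin is linear in one Hilbert space
vector, so no maximum over classes has to be analyzed. Second, the ramp and the
identity minus the ramp are both nondecreasing. \emph{As a result, the vector
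that overfits the ramp most also overfits the remainder on average, so it
overfits the ramp no more than it overfits a linear function.} This statement
is exact when the sample size is Poisson, and linear functions are handled by
Cauchy--Schwarz.

The argument draws on several classical ideas. Stacking the class vectors is
the device behind Kesler's construction \citep{DH73} and multi-class kernel
machines \citep{CS01}. Leave-one-out identities are basic to the stability
analysis of learning algorithms \citep{BE02,RR26}; we apply one to the
worst-case vector, for which no stability is assumed. Deducing monotonicity of
a maximizer from two optimality inequalities is standard in comparative statics
\citep{Topkis78} and is used in nonconvex online learning \citep{SN20}. Poisson
sample sizes go back to \citet{Kac49}, and the identity that makes them useful
here is a case of the formula of \citet{Mecke67}. What we contribute is their
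combination into a proof of the uniform bound, of which we know no earlier
instance.

Section~\ref{sec:framework} recalls the setting. Section~\ref{sec:kernel}
states the bound and compares its proof with the earlier ones,
Section~\ref{sec:general} treats general similarity functions, and
Section~\ref{sec:conclusions} concludes. The whole proof of the main theorem
is in Sections~\ref{sec:proof-lemma} and~\ref{sec:proof-kernel} of the
appendix. All Hilbert spaces are real, and $t_+=\max\{t,0\}$.

\section{Discriminative Similarity Framework}\label{sec:framework}

\subsection{Classification Model}

The following model of \citet{Yang17} serves for clustering, where all labels
are hypothetical, and for semi-supervised learning, where some are given.

\begin{definition}\label{def:model}
A classification model consists of a labeled sample
$\cS=\{(\bx_i,y_i)\}_{i=1}^n$, regarded as drawn i.i.d.\ from a distribution
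$P_{XY}$ on $\R^d\times\{1,\ldots,c\}$ with $c\ge2$, and a classifier $f$
trained on $\cS$. Its generalization error is $R(f)=\Pr[Y\ne f(X)]$, where
$(X,Y)$ is a fresh draw from $P_{XY}$.
\end{definition}

\subsection{Kernel Classifier}

Let $K(\bx)=\exp(-\|\bx\|_2^2/(2\tau^2))$ be the Gaussian kernel of bandwidth
$\tau>0$, and put $\bK_{ij}=K(\bx_i-\bx_j)$. For weights $\balpha$ in the
simplex $\Lambda=\{\balpha\in\R^n:\alpha_i\ge0,\ \sum_i\alpha_i=1\}$, the class
scores and the classifier are
\begin{equation}\label{eq:h}
h(\bx,y)=\sum_{i:\,y_i=y}\alpha_iK(\bx-\bx_i),\qquad
f(\bx)\in\argmax_{1\le y\le c}h(\bx,y),
\end{equation}
with any measurable rule for ties. The margin and the regularizer are
\begin{equation}\label{eq:g}
g(\bx,y)=h(\bx,y)-\sum_{y'\ne y}h(\bx,y'),\qquad
\Omega(\balpha)=\sum_{i,j:\,y_i=y_j}\alpha_i\alpha_j\bK_{ij}.
\end{equation}
For $\gamma>0$, the empirical error is
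\begin{equation}\label{eq:Rhat}
\hat R_n(f)=\frac1n\sum_{i=1}^n\Phi\Big(\frac{g(\bx_i,y_i)}{\gamma}\Big),
\qquad \Phi(t)=\min\{1,(1-t)_+\}.
\end{equation}
These are the quantities in Theorem~1 of \citet{Yang17}.

\section{Generalization Bound for Kernel Classifier}\label{sec:kernel}

We first bound the expected uniform deviation of the loss $\Phi$ over a Hilbert
ball. This lemma takes the place of the entire Rademacher analysis, and it is
proved from first principles.

\begin{lemma}\label{lem:deviation}
Let $Z,Z_1,\ldots,Z_n$ be i.i.d.\ vectors in a separable Hilbert space with
$\|Z\|\le\rho$. For $B>0$, let
\begin{equation}\label{eq:Delta}
\Delta=\sup_{\|\bw\|\le B}\Big\{\E\,\Phi(\ip{\bw}{Z})
-\frac1n\sum_{i=1}^n\Phi(\ip{\bw}{Z_i})\Big\}.
\end{equation}
Then $\E\Delta\le \dfrac{3B\rho}{2\sqrt n}$.
\end{lemma}

The scaled margin $g/\gamma$ is an inner product of this kind with
$\rho=\sqrt c/\gamma$, which leads to the main theorem.

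\begin{theorem}[Error of the Kernel Classifier]\label{thm:kernel}
Fix any distribution $P_{XY}$, numbers $B,\gamma>0$, and $\delta\in(0,1)$. With
probability at least $1-\delta$ over $\cS$, simultaneously for all
$\balpha\in\Lambda$ with $\Omega(\balpha)\le B^2$,
\begin{equation}\label{eq:main}
R(f)\le\hat R_n(f)+\frac{3B\sqrt c}{2\gamma\sqrt n}
+\sqrt{\frac{\ln(1/\delta)}{2n}} .
\end{equation}
In particular, the bound of \citet[Theorem~1]{Yang17} holds:
\begin{equation}\label{eq:source}
R(f)\le\hat R_n(f)+\frac{8(2c-1)c}{\gamma\sqrt n}B
+\Big(\frac{8\sqrt2Bc(2c-1)}{\gamma}+1\Big)\sqrt{\frac{\ln(4/\delta)}{2n}} .
\end{equation}
If $\gamma\ge1$, and hence if $\gamma\ge c-1$, then for every sample and every
$\balpha\in\Lambda$,
\begin{equation}\label{eq:pairwise}
\hat R_n(f)=Q-\frac1{n\gamma}\sum_{i=1}^n\big(-g(\bx_i,y_i)\big)_+\le Q,
\end{equation}
where
\begin{equation}\label{eq:Q}
Q=1-\frac1{n\gamma}\sum_{i,j=1}^n\frac{\alpha_i+\alpha_j}{2}\bK_{ij}
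+\frac1{n\gamma}\sum_{i<j}2(\alpha_i+\alpha_j)\bK_{ij}\ind_{y_i\ne y_j}.
\end{equation}
\end{theorem}

The discriminative similarity of \citet{Yang17} is read off from $Q$. Since
$\Omega(\balpha)=\balpha^\top\bK\balpha
-2\sum_{i<j}\alpha_i\alpha_j\bK_{ij}\ind_{y_i\ne y_j}$, the regularized
objective $n\gamma Q+\lambda\Omega(\balpha)$ depends on the labels only through
\[
\sum_{i<j}S^{\rm ker}_{ij}\ind_{y_i\ne y_j},\qquad
S^{\rm ker}_{ij}=2(\alpha_i+\alpha_j-\lambda\alpha_i\alpha_j)\bK_{ij}.
\]

\begin{remark}[The Pairwise Formula]
The original statement has $\hat R_n(f)=Q$ in place of \eqref{eq:pairwise}. By
\eqref{eq:pairwise}, this equality holds exactly when no sample margin is
negative, and it can fail. Take $n=c=2$, $\gamma=1$, $y_1\ne y_2$,
$\balpha=(\frac34,\frac14)$ and $\bK_{12}=\frac12$. The margins are $\frac58$
and $-\frac18$, so $\hat R_n(f)=\frac{11}{16}$ while $Q=\frac34$. Only the
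inequality is needed to bound the error by $Q$, and the later version of
\citet{YL22} already states an inequality for $\gamma\ge1$.
\end{remark}

\begin{remark}[Comparison with Earlier Proofs]
There are two separate savings. The linearity of $g$ removes the multi-class
machinery, whether that is the lemma on maxima, Gaussian comparison or vector
contraction. A reader who takes the binary margin bound for granted needs
nothing more to obtain \eqref{eq:source}. The proof of
Lemma~\ref{lem:deviation} then removes the machinery behind the binary bound.
It has no ghost sample, no random signs and no induction over coordinates. It
uses one comparison of two maximizers and the relation $kp_k=np_{k-1}$ between
Poisson probabilities. Its constant is $\frac32$, where symmetrization followed
by contraction gives $2$.

The earlier tools are more general. They allow losses that are not monotone,
and they allow the margin $h(\bx,y)-\max_{y'\ne y}h(\bx,y')$, which occurs
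inside the original proof and in Theorem~4.2 of \citet{YL22}. We prove no bound
in terms of that margin. It plays no part in the statement \eqref{eq:source} or
in the pairwise objective.
\end{remark}

\section{Extension to General Similarity-Based Classifier}\label{sec:general}

Let $S:\cX\times\cX\to[-1,1]$ be a difference $S^+-S^-$ of positive
semi-definite kernels, with
$S^\pm(\bx,\bt)=\ip{\phi^\pm(\bx)}{\phi^\pm(\bt)}$ for measurable maps
$\phi^\pm$ into separable Hilbert spaces $H^\pm$. The eigenfunction expansions
of $S^\pm$ used by \citet{Yang17} are of this form, with $H^\pm=\ell_2$. Define
$h_S$, $f_S$, $g_S$ and $\hat R_n(f_S)$ by \eqref{eq:h}--\eqref{eq:Rhat} with
$S$ in place of the Gaussian kernel, and let
$\Omega^\pm(\balpha)=\sum_{i,j:\,y_i=y_j}\alpha_i\alpha_jS^\pm(\bx_i,\bx_j)$.

\begin{theorem}[Error of the General Similarity-Based Classifier]
\label{thm:general}
Suppose that $S^\pm(\bx,\bx)\le r^2$ on $\cX$, and that either $S\ge0$ or
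$c=2$. Fix a distribution on $\cX\times\{1,\ldots,c\}$, numbers
$B^+,B^-,\gamma>0$, and $\delta\in(0,1)$. With probability at least $1-\delta$
over $\cS$, simultaneously for all $\balpha\in\Lambda$ with
$\Omega^\pm(\balpha)\le(B^\pm)^2$,
\begin{equation}\label{eq:general}
R(f_S)\le\hat R_n(f_S)+\frac{3r\sqrt{2c}\,(B^++B^-)}{2\gamma\sqrt n}
+\sqrt{\frac{\ln(1/\delta)}{2n}} .
\end{equation}
For $\gamma\ge1$, formula \eqref{eq:pairwise} holds for $f_S$ and $g_S$, with
$S(\bx_i,\bx_j)$ in place of $\bK_{ij}$.
\end{theorem}

\begin{remark}[The Sign Condition]
The bound \eqref{eq:general} is smaller than that of
\citet[Theorem~3]{Yang17}. That theorem omits the condition that $S\ge0$ or
$c=2$, but some condition is needed. Take $\cX=[0,1]$ and $S\equiv-1$, so that
$S^+\equiv0$ and $S^-\equiv1$, and let $r=B^\pm=1$. Let $Y$ be uniform on three
classes and independent of $X$. With probability tending to one all classes
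occur in $\cS$, and we give each of them total weight $\frac13$. Then
$g_S\equiv\frac13$, so $\hat R_n(f_S)=0$ for $\gamma=\frac13$, while
$R(f_S)=\frac23$ for every $n$. The later version of \citet{YL22} assumes
$S\ge0$.
\end{remark}

\section{Conclusions}\label{sec:conclusions}

The generalization bound behind discriminative similarity follows from the
linearity of its margin and a leave-one-out comparison on a Poisson sample. The
proof requires no Rademacher complexity, improves the dependence on the number
of classes from $c^2$ to $\sqrt c$, and applies to nonnegative indefinite
similarities. The induced similarity, and the clustering and label propagation
objectives built on it, remain the same.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:deviation}}\label{sec:proof-lemma}

\begin{proof}
Put $a(t)=1-\Phi(t)$ and $b(t)=t-a(t)$. Both functions are nondecreasing, and
$0\le a(t)\le|t|$. Extend the sample to an infinite i.i.d.\ sequence. For
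$q\in\{a,b\}$ and $k\ge0$, let
\[
\bar q(\bw)=\E\,q(\ip{\bw}{Z}),\qquad
D^q_k(\bw)=\sum_{i=1}^kq(\ip{\bw}{Z_i})-n\,\bar q(\bw),
\]
where the last coefficient is $n$ for every $k$. Then
$n\Delta=\sup_{\|\bw\|\le B}D^a_n(\bw)$. The ball is separable and $D^a_n$ is
bounded and continuous, so by monotone convergence it suffices to bound
$\E\max_{\bw\in T}D^a_n(\bw)$ for a fixed finite subset $T$ of the ball. Order
$T$, and let $\bu_k$ be the first maximizer of $D^a_k$ in $T$. It is a
symmetric function of $Z_1,\ldots,Z_k$.

\medskip\noindent
\emph{Step 1: adding a point does not lower the margin at that point.}
For $k\ge1$, we claim that
\begin{equation}\label{eq:monotone}
\ip{\bu_k}{Z_k}\ge\ip{\bu_{k-1}}{Z_k}.
\end{equation}
Suppose $\bu_k\ne\bu_{k-1}$. We have $D^a_k(\bu_k)\ge D^a_k(\bu_{k-1})$ and
$D^a_{k-1}(\bu_k)\le D^a_{k-1}(\bu_{k-1})$. One of these is strict, since
otherwise each vector would precede the other in $T$. Subtracting gives
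$a(\ip{\bu_k}{Z_k})>a(\ip{\bu_{k-1}}{Z_k})$, and \eqref{eq:monotone} follows
because $a$ is nondecreasing.

\medskip\noindent
\emph{Step 2: the maximizer for $a$ also overfits $b$.}
We use in turn the symmetry of $\bu_k$, inequality \eqref{eq:monotone} with the
monotonicity of $b$, and the independence of $\bu_{k-1}$ and $Z_k$:
\[
\E\sum_{i=1}^kb(\ip{\bu_k}{Z_i})
=k\,\E\,b(\ip{\bu_k}{Z_k})
\ge k\,\E\,b(\ip{\bu_{k-1}}{Z_k})
=k\,\E\,\bar b(\bu_{k-1}).
\]
Let $N$ be Poisson with mean $n$, independent of the $Z_i$. Multiply by
$p_k=\Pr[N=k]$ and sum over $k\ge1$. The series converge absolutely, since $b$
is bounded on $[-B\rho,B\rho]$. As $kp_k=np_{k-1}$, the right side sums to
$n\,\E\,\bar b(\bu_N)$. Hence
\begin{equation}\label{eq:positive}
\E D^b_N(\bu_N)\ge0 .
\end{equation}

\medskip\noindent
\emph{Step 3: the sum of $a$ and $b$ is linear.}
With $\mu=\E Z$, we have $D^a_N(\bw)+D^b_N(\bw)=\ip{\bw}{V}$, where
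$V=\sum_{i=1}^N(Z_i-\mu)+(N-n)\mu$. The mean and variance of $N$ are both $n$,
so conditioning on $N$ gives
$\E\|V\|^2=n\,\E\|Z-\mu\|^2+n\|\mu\|^2=n\,\E\|Z\|^2\le n\rho^2$. By
\eqref{eq:positive} and Cauchy--Schwarz,
\[
\E D^a_N(\bu_N)\le\E\ip{\bu_N}{V}\le B\,\E\|V\|\le B\rho\sqrt n .
\]
Finally, each term $a(\ip{\bw}{Z_i})$ lies in $[0,B\rho]$, so
\[
D^a_n(\bu_n)\le D^a_N(\bu_n)+B\rho\,(n-N)_+\le D^a_N(\bu_N)+B\rho\,(n-N)_+ .
\]
Since $\E(n-N)_+=\frac12\E|n-N|\le\frac12\sqrt n$, we obtain
$\E D^a_n(\bu_n)\le\frac32B\rho\sqrt n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:kernel}}\label{sec:proof-kernel}

We use the inequality of \citet{McD89} in the following form. If a measurable
function $F$ of $n$ independent random variables changes by at most $1/n$ when
any one of them is changed, then $\Pr[F>\E F+t]\le e^{-2nt^2}$ for all $t>0$.

\begin{proof}
Write $K(\bx-\bt)=\ip{\phi(\bx)}{\phi(\bt)}$, where $\phi$ is the feature map
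of the Gaussian kernel. It is a continuous map into the unit sphere of a
separable Hilbert space $H$. Define two vectors in $H^c$. The $y$-th block of
$\bw_{\balpha}$ is $\sum_{i:\,y_i=y}\alpha_i\phi(\bx_i)$. The vector
$\bz(\bx,y)$ has $\phi(\bx)/\gamma$ in block $y$ and $-\phi(\bx)/\gamma$ in
every other block. Then
\begin{equation}\label{eq:linear}
\frac{g(\bx,y)}{\gamma}=\ip{\bw_{\balpha}}{\bz(\bx,y)},\qquad
\|\bw_{\balpha}\|^2=\Omega(\balpha),\qquad
\|\bz(\bx,y)\|=\frac{\sqrt c}{\gamma}.
\end{equation}

If $f(\bx)\ne y$, some other class scores at least $h(\bx,y)$. All scores are
nonnegative, so $g(\bx,y)\le0$ and $\Phi(g(\bx,y)/\gamma)=1$. Put $Z=\bz(X,Y)$
and $Z_i=\bz(\bx_i,y_i)$, and define $\Delta$ by \eqref{eq:Delta}. Given $\cS$,
every $\balpha\in\Lambda$ with $\Omega(\balpha)\le B^2$ therefore satisfies
\[
R(f)\le\E_Z\,\Phi(\ip{\bw_{\balpha}}{Z})\le\hat R_n(f)+\Delta .
\]
As $0\le\Phi\le1$, changing one $Z_i$ changes $\Delta$ by at most $1/n$. So
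$\Delta\le\E\Delta+\sqrt{\ln(1/\delta)/(2n)}$ with probability at least
$1-\delta$, and Lemma~\ref{lem:deviation} gives \eqref{eq:main}. The bound
\eqref{eq:source} follows by comparing terms.

For \eqref{eq:pairwise}, write
$g(\bx_i,y_i)=\sum_j\alpha_j\bK_{ij}(1-2\cdot\ind_{y_i\ne y_j})$. Summing over
$i$ and using $\bK_{ij}=\bK_{ji}$ gives
$Q=1-\frac1{n\gamma}\sum_ig(\bx_i,y_i)$. Also
$g(\bx_i,y_i)\le\sum_j\alpha_j|\bK_{ij}|\le1\le\gamma$. It remains to average
the identity $\Phi(t)=1-t-(-t)_+$, valid for $t\le1$, over the values
$t=g(\bx_i,y_i)/\gamma$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

\begin{proof}
Repeat the preceding proof with $H=H^+\oplus H^-$. Build $\bz$ from
$\phi=(\phi^+,\phi^-)$, and let the $y$-th block of $\bw_{\balpha}$ be
$\sum_{i:\,y_i=y}\alpha_i\big(\phi^+(\bx_i),-\phi^-(\bx_i)\big)$. Then
\eqref{eq:linear} becomes
\[
\frac{g_S}{\gamma}=\ip{\bw_{\balpha}}{\bz},\qquad
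\|\bw_{\balpha}\|^2=\Omega^+(\balpha)+\Omega^-(\balpha)\le(B^++B^-)^2,\qquad
\|\bz\|\le\frac{r\sqrt{2c}}{\gamma}.
\]
A misclassified point still has $g_S\le0$, because either all scores are
nonnegative or there is only one competing class. Lemma~\ref{lem:deviation} and
McDiarmid's inequality now give \eqref{eq:general}. The proof of
\eqref{eq:pairwise} used only that the similarity is symmetric and at most $1$
in absolute value, so it applies to $S$.
\end{proof}

\end{document}
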